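# Fictitious Play for Mean Field Games: Discrete Time Lower Bounds and the Price of Common Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Perrin et al. (2020) proved that in finite monotone Mean Field Games the exploitability of continuous time Fictitious Play is $O(1/t)$, with or without common noise. They conjectured a rate $O(t^{-1/2})$ in discrete time. For monotone games with affine rewards and deterministic best responses, we determine the worst-case discrete time exponent up to a constant factor. It is governed by the number $k$ of possible histories of the common noise.

For every finite noise, we construct a game with 15 states whose exploitability after $j$ iterations from the uniform policy is $\Theta(j^{-1/(k+1)})$, however ties are broken. Conversely, every affine monotone game with $S$ states has exploitability $O(j^{-1/(Sk+1)})$. At horizon $N$, our exponent is $1/(N+1)$ without common noise (8 actions) and $1/(2^{N+1}-1)$ with one fair coin per step (64 actions). Common noise therefore costs nothing in continuous time, but can make the discrete time exponent exponentially small. The implied constants depend on the game.

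## 1 Introduction

Fictitious Play [3] is one of the oldest procedures for learning an equilibrium: at each round, play a best response to the average of the past. It is also a standard tool for Mean Field Games (MFGs) [11, 13], where a representative player responds to the distribution of a continuum of identical players [4, 7].

Perrin et al. [15] analysed a continuous time version of this procedure in finite MFGs. Under the Lasry–Lions monotonicity condition, they showed that exploitability is $O(1/t)$. The exponent does not depend on the horizon, the number of states or the common noise. The algorithm that one actually runs is in discrete time, and for it they conjectured the rate $O(t^{-1/2})$.

Recent work on matrix games already contradicts this conjecture. A skew-symmetric matrix $A$ defines a monotone MFG of horizon one, in which the action selects the next state $x$ and the reward is $(A\mu)(x)$. Wang [19] found such a matrix with rate $t^{-1/3}$. Abernethy, Lazarsfeld and Wibisono [2] then obtained the rate $t^{-1/k}$ with $(k+1)^2-5$ states and actions. To our knowledge, this is the best lower bound that does not rely on adversarial tie-breaking. Its exponent is of order $d^{-1/2}$ in dimension $d$, whereas the classical upper bound [16, 17] has an exponent of order $d^{-1}$. These examples also need larger and larger state spaces, so they do not show the effect of the horizon or of the common noise.

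We make three contributions, all for monotone games with affine rewards.

1. We construct games on a fixed set of 15 states in which every possible history of the noise slows Fictitious Play by one more polynomial degree. The bound holds from the uniform initial policy, and from almost every initial policy whose probabilities exceed a prescribed threshold.
2. We show that the worst-case exponent is inversely proportional to the dimension of the mean field flow, within a factor of 30, once there are at least 15 states.
3. We deduce that, with bounded state and action spaces, the worst-case exponent is of order $1/N$ without common noise and of order $2^{-N}$ with one fair coin per step.

These results concern uniform averaging and deterministic best responses. They are asymptotic statements about a fixed game. Our examples are monotone in the sense of [15], but not strictly monotone.

## 2 Background on Finite Horizon Mean Field Games

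Let $\mathcal X$ and $\mathcal A$ be finite sets of states and actions, let $\mu_0$ be an initial distribution, and let $N\ge1$ be the horizon.

**Common noise:** The noise is a finite-valued process $\xi_0,\dots,\xi_{N-1}$. Its histories $\Xi_n=(\xi_0,\dots,\xi_{n-1})$ of positive probability $P(\Xi_n)$ form a tree of depth $N$, rooted at the empty history. We write $k$ for the number of nodes other than the root, and $m$ for the largest number of children of a node. Without common noise, $k=N$ and $m=1$. With one fair coin per step, $k=2^{N+1}-2$ and $m=2$.

At node $\Xi$, a player in state $x$ draws an action $a\sim\pi_\Xi(\cdot|x)$ and receives $r_\Xi(x,a,\mu_\Xi)$, where $\mu_\Xi$ is the population distribution. The next noise $\xi$ is then drawn, and she moves according to $p_\Xi(\cdot|x,a,\xi)$. Dependence of the data on $\Xi$ fits the model of [15], since the noise variable may record its own past. Section 5 removes this dependence in the two main cases.

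**Distribution induced by a policy:** The flow $\mu^\pi$ equals $\mu_0$ at the root and satisfies
$$\mu^\pi_{\Xi.\xi}(x')=\sum_{x,a}\mu^\pi_\Xi(x)\,\pi_\Xi(a|x)\,p_\Xi(x'|x,a,\xi).$$

**Exploitability:** The return of $\pi$ against a flow $\mu$, and the exploitability of $\pi$, are
$$J(\pi,\mu)=\sum_\Xi P(\Xi)\sum_{x,a}\mu^\pi_\Xi(x)\,\pi_\Xi(a|x)\,r_\Xi(x,a,\mu_\Xi),\qquad \phi(\pi)=\max_{\pi'}J(\pi',\mu^\pi)-J(\pi,\mu^\pi).$$
The maximum is attained by a deterministic policy.

**Affine monotone games:** A game is *monotone* if $r_\Xi(x,a,\mu)=\tilde r_\Xi(x,a)+\bar r_\Xi(x,\mu)$ and, for all distributions $\mu,\mu'$,
$$\sum_x\big(\mu(x)-\mu'(x)\big)\big(\bar r_\Xi(x,\mu)-\bar r_\Xi(x,\mu')\big)\le0 .$$
It is *affine* if $\bar r_\Xi$ is affine in $\mu$.

**Fictitious Play for MFGs:** Start from a policy $\pi^0$. For $j\ge0$, set
$$\bar\mu^j=\frac1{j+1}\sum_{l=0}^j\mu^{\pi^l},\qquad \bar\pi^j_\Xi(a|x)=\frac{\sum_{l=0}^j\mu^{\pi^l}_\Xi(x)\,\pi^l_\Xi(a|x)}{\sum_{l=0}^j\mu^{\pi^l}_\Xi(x)},$$
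with an arbitrary choice where the denominator vanishes. Then let $\pi^{j+1}$ be any deterministic maximizer of $J(\cdot,\bar\mu^j)$, such as the output of backward induction. The state-action flow of $\bar\pi^j$ is the average of those of $\pi^0,\dots,\pi^j$. In particular, $\mu^{\bar\pi^j}=\bar\mu^j$.

## 3 Discrete Time Fictitious Play in Mean Field Games

Our main result is a lower bound that holds on every noise tree.

**Theorem 1.** *Fix a common noise with parameters $k$ and $m$, and let $0<\delta\le8^{-m}$. There is an affine monotone MFG on this noise, with 15 states and $8^m$ actions, with the following property. Suppose that $\pi^0$ gives every action probability at least $\delta$. Suppose also that $\pi^0$ has rational probabilities, or lies outside a fixed Lebesgue-null set. Then, for every choice of deterministic best responses,*
$$\phi(\bar\pi^j)=\Theta\big(j^{-1/(k+1)}\big).$$

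In particular, the theorem covers the uniform initial policy. The game is described in Section 4, and the proof is in Appendices A and B.

The next result shows that the exponent has the right order. Its proof, in Appendix C, adapts Robinson's induction [16].

**Theorem 2.** *In every affine monotone MFG with $S$ states, for every initial policy and every choice of deterministic best responses,*
$$\phi(\bar\pi^j)=O\big(j^{-1/(Sk+1)}\big).$$

Fix the noise. Let $\alpha(S)$ be the supremum of the exponents $\alpha$ for which $\phi(\bar\pi^j)=O(j^{-\alpha})$ holds along every Fictitious Play sequence of every affine monotone game with at most $S$ states. Here the number of actions is finite but unrestricted.

**Corollary 1.** *For every finite common noise and every $S\ge15$,*
$$\frac1{Sk+1}\le\alpha(S)\le\frac1{\lfloor S/15\rfloor\,k+1}.$$

The two bounds differ by a factor of less than 30.

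## 4 The Ladder Process

We now describe the game of Theorem 1. It has three parameters: $\theta=1/(100k)$, a large integer $\Lambda$ and a large real number $f$. The last two are fixed in Appendix B.

**States:** Let $\mathcal D=\{-1,1\}^3$ and
$$\mathcal X=\{\star,\ \mathsf A,\ \mathsf A^\circ,\ \mathsf B,\ \mathsf C,\ \omega,\ \dagger\}\cup\mathcal D .$$
All players start at $\star$. Each state carries a vector $v(x)\in\mathbb R^3$ and a number $b(x)$:

| $x$ | $\mathsf A,\ \mathsf A^\circ$ | $\mathsf B$ | $\mathsf C$ | $\sigma\in\mathcal D$ | $\star,\ \omega,\ \dagger$ |
|---|---|---|---|---|---|
| $v(x)$ | $(1,0,0)$ | $(0,1,0)$ | $(-1,-1,0)$ | $\theta\sigma$ | $0$ |
| $b(x)$ | $2$ | $-1$ | $-1$ | $0$ | $0$ |

For $\nu\in\mathbb R^{\mathcal X}$, write $v(\nu)=\sum_x\nu(x)v(x)$ and $b(\nu)=\sum_x\nu(x)b(x)$. Superscripts in parentheses denote coordinates in $\mathbb R^3$.

**Reward:** The reward at node $\Xi$ is $g(x,\mu)/P(\Xi)$, where
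$$g(x,\mu)=\langle v(x),Mv(\mu)\rangle+f\Big(b(x)\,\mu(\omega)-\mathbf 1_{x=\omega}\big(b(\mu)+1\big)\Big)-2\cdot\mathbf 1_{x\in\{\omega,\dagger\}},$$
$$M=\begin{pmatrix}0&-1&0\\1&0&2\\0&-2&-3\end{pmatrix}.$$
For any two vectors $\mu,\mu'$ with difference $\nu$,
$$\sum_x\nu(x)\big(g(x,\mu)-g(x,\mu')\big)=\langle v(\nu),Mv(\nu)\rangle=-3\big(v(\nu)^{(3)}\big)^2\le0. \tag{1}$$
So the game is affine and monotone.

**Dynamics:** Order the children of each node. List all nodes depth first, with each node before its descendants, and number them downwards. The root has *level* $k+1$, and the other nodes have levels $k,\dots,1$. Write $\ell(\Xi)$ for the level of $\Xi$.

An ordinary action specifies, before the noise is drawn, the next state at each child of the current node. The available lists are as follows.

- From $\mathsf A$: the list $(\mathsf A,\dots,\mathsf A)$.
- From $\mathsf B$, $\mathsf C$ or $\mathcal D$: any list with entries in $\mathcal D$.
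- From $\mathsf A^\circ$ or $\star$: any list $(\mathsf A,\dots,\mathsf A,x,\sigma,\dots,\sigma')$ with one entry $x\in\{\mathsf A^\circ,\mathsf B,\mathsf C\}$, in any position, followed by arbitrary entries in $\mathcal D$. The entry $\mathsf A^\circ$ is forbidden when the children are leaves.
- From $\star$, in addition: the list $(\mathsf A,\dots,\mathsf A)$.

The state $\star$ also has a *setup action*. At a child $\Xi'$ of the current node $\Xi$, it leads to $\omega$ with probability $\Lambda^{\ell(\Xi')-\ell(\Xi)}$ and to $\dagger$ otherwise. Every action at $\omega$ follows the same rule, and $\dagger$ is absorbing. Each state has at most $8^m$ options, and any spare actions repeat an option.

**Strategies:** A deterministic policy that avoids the setup action assigns one state to each node. Unless it chooses $(\mathsf A,\dots,\mathsf A)$ at the root, it passes the marker $\circ$ down one branch until some node receives $\mathsf B$ or $\mathsf C$. The nodes listed before that node receive $\mathsf A$ or $\mathsf A^\circ$. Those listed after it receive arbitrary elements of $\mathcal D$.

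Identify $\mathsf A^\circ$ with $\mathsf A$, which has the same $v$ and $b$. The possible assignments $(s_k,\dots,s_1)$ are then exactly the elements of $\mathcal S_k$, where
$$\mathcal S_1=\{\mathsf A,\mathsf B,\mathsf C\},\qquad \mathcal S_i=\big(\{\mathsf A\}\times\mathcal S_{i-1}\big)\cup\big(\{\mathsf B,\mathsf C\}\times\mathcal D^{i-1}\big).$$

**Why learning is slow:** Each level plays rock–paper–scissors on $\mathsf A,\mathsf B,\mathsf C$. A cycle of amplitude $E$, measured in cumulative rewards, lasts on the order of $E$ iterations.

While level $i$ plays $\mathsf A$, the lower levels run freely and their own amplitude grows. This acts as a bonus for $\mathsf A$. It delays the switch to $\mathsf B$ and so enlarges the cycle of level $i$.

While level $i$ plays $\mathsf B$ or $\mathsf C$, the lower levels are confined to $\mathcal D$. There the symmetric part of $M$ brings them back near their initial condition. The extra bonus has therefore disappeared when $\mathsf A$ returns, and level $i$ keeps its gain.

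If the lower levels grow like $t^{(i-1)/i}$, level $i$ gains about $E^{(i-1)/i}$ per cycle, and so grows like $t^{i/(i+1)}$. Appendix A makes this argument rigorous.

## 5 Finite Horizon Mean Field Games with and without Common Noise

For the two simplest noises, the data of the ladder do not depend on the past.

**Corollary 2.** *For every horizon $N\ge1$, under the conditions of Theorem 1 on the initial policy and the best responses, the following hold.*

*(a) There is an affine monotone MFG without common noise, with 15 states, 8 actions and time-independent data, for which*
$$\phi(\bar\pi^j)=\Theta\big(j^{-1/(N+1)}\big).$$

*(b) There is an affine monotone MFG driven by independent fair coins, with 15 states and 64 actions, for which*
$$\phi(\bar\pi^j)=\Theta\big(j^{-1/(2^{N+1}-1)}\big).$$
*Its reward at time $n$ is $2^ng(x,\mu)$, and its transition kernel depends only on $n$ and the current coin.*

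By Theorem 2, both exponents are optimal up to a constant factor among affine monotone games with 15 states. Part (a) already gives the rate $j^{-1/3}$ at horizon 2. In part (b), reaching exploitability $\varepsilon$ takes $\Theta(\varepsilon^{-(2^{N+1}-1)})$ iterations as $\varepsilon\to0$. On the same games, the continuous time process has rate $O(1/t)$ by Theorems 1 and 2 of [15].

## 6 Related Work

**Fictitious Play in matrix games:** Robinson [16] proved convergence in zero-sum games, and Shapiro [17] extracted a rate from her proof. Karlin [12] conjectured the rate $O(t^{-1/2})$, and Harris [9] obtained $O(1/t)$ in continuous time. Daskalakis and Pan [5] reached the exponent $1/n$ on the $n\times n$ identity matrix through adversarial tie-breaking. With a fixed tie-breaking order, the same game has rate $O(t^{-1/2})$ [1]. The examples of [19] and [2] have no ties after a prescribed first move.

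The idea of repeatedly restarting an inner game inside an outer cycle comes from [5, 19, 2], and the setup action comes from [19]. In those papers the restart is exact. In [2] it needs order $i$ new actions at depth $i$, which explains the quadratic size. Our restart is approximate and uses dissipation. It needs three dimensions per level and tolerates bounded errors, which is why we can allow a whole range of initial policies. Its analysis is a cascade of relay estimates, in the spirit of sliding mode control [18].

Abernethy, Lazarsfeld and Wibisono ask whether $n\times n$ games admit the rate $t^{-\Theta(1/n)}$ under fixed tie-breaking. Theorem 1 answers the analogous question for affine monotone MFGs. It does not settle their question, because $M$ is not skew-symmetric and the set of flows is not a simplex.

**Learning in MFGs:** Cardaliaguet and Hadikhanloo [4] introduced Fictitious Play for MFGs. Hadikhanloo and Silva [7] proved its convergence in a class of finite monotone games. When the coupling derives from a concave potential, the algorithm is a Frank–Wolfe method and much faster rates are known [6, 14]. The ladder is not a potential game. For general smooth monotone variational inequalities, Hough [10] proved convergence of the same iteration. Harks [8] studies its rate on polytopes under stronger assumptions than monotonicity.

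## 7 Conclusion

In affine monotone MFGs, the worst-case exponent of discrete time Fictitious Play is of order $1/(Sk)$, where $S\ge15$ is the number of states and $k$ is the number of noise histories. The continuous time guarantee of [15] thus has no discrete time counterpart whose exponent is independent of the horizon or of the noise.

We have not optimized the constants. The parameter $f$ is very large, so the constant in the lower bound becomes very small once rewards are normalized. Our lower bounds do not cover other step sizes, and we do not know whether the ladder can be made skew-symmetric.

## Broader Impact

This work is theoretical. It suggests that a continuous time rate should not be used to choose an iteration budget, and that exploitability should be monitored directly.

## A Discrete Time Fictitious Play on the Ladder

We first study the cumulative rewards on their own. Fix offsets $F_1,\dots,F_k>0$. Level $i$ has a position $z_i\in\mathbb R^3$, and gives each $x\in\{\mathsf A,\mathsf B,\mathsf C\}\cup\mathcal D$ the *score*
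$$u_i(x)=\langle v(x),z_i\rangle+F_i\,b(x).$$
When the level *plays* $x$, its position becomes $z_i+Mv(x)$. We use three more terms.

- A level *damps* if it plays a $\sigma\in\mathcal D$ of maximal score. This means that $\sigma^{(a)}z_i^{(a)}=|z_i^{(a)}|$ for $a=1,2,3$.
- A level is *fresh* if $\|z_i\|_\infty\le5$.
- An *$i$-run* is a sequence of steps at each of which levels $i,\dots,1$ play an element of $\mathcal S_i$ of maximal total score. Ties are broken arbitrarily. A finite run can always be continued.

Throughout this appendix we assume that $u_1(\mathsf A)-u_1(\mathsf B)$ is irrational. Every play changes this quantity by a rational number, so the assumption is preserved.

The scores $u_i(\mathsf A)$, $u_i(\mathsf B)$ and $u_i(\mathsf C)$ sum to zero. Plays of level $i$ change them as follows.

| Play | $Mv(x)$ | $u_i(\mathsf A)$ | $u_i(\mathsf B)$ | $u_i(\mathsf C)$ |
|---|---|---|---|---|
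| $\mathsf A$ | $(0,1,0)$ | $0$ | $+1$ | $-1$ |
| $\mathsf B$ | $(-1,0,-2)$ | $-1$ | $0$ | $+1$ |
| $\mathsf C$ | $(1,-1,2)$ | $+1$ | $-1$ | $0$ |

These three plays also preserve $z_i^{(3)}-2z_i^{(1)}$.

Define
$$W_i=\max_{s\in\mathcal S_i}\sum_{l\le i}u_l(s_l),\qquad Z_i=\max_{s\in\mathcal D^i}\sum_{l\le i}u_l(s_l)=\theta\sum_{l\le i}\|z_l\|_1,\qquad G_i=W_i-Z_i,$$
and set $G_0=0$. The definition of $\mathcal S_i$ gives
$$G_i=\max\big\{u_i(\mathsf A)+G_{i-1},\ u_i(\mathsf B),\ u_i(\mathsf C)\big\}-\theta\|z_i\|_1. \tag{2}$$
In an $i$-run, level $i$ plays a maximizer in (2). If it plays $\mathsf A$, the lower levels make one step of an $(i-1)$-run. Otherwise they all damp.

We begin by showing that damping resets a level.

**Property 1.** *Let $w_t\in\mathbb R$ and $\sigma_t\in\{-1,1\}$ satisfy $\sigma_tw_t=|w_t|$. Suppose that, for constants $a>a'\ge0$ and $L\ge0$,*
$$\Big|w_t-w_\tau+a\sum_{\tau\le l<t}\sigma_l\Big|\le a'(t-\tau)+L\qquad\text{for all }0\le\tau\le t.$$
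*Then $|w_t|\le a+a'+2L$ for all $t\ge|w_0|/(a-a')$.*

*Proof.* By symmetry, assume that $w_t>0$. Let $\tau$ be the least index such that $w_l>0$ for all $\tau\le l\le t$. Then
$$w_t\le w_\tau-(a-a')(t-\tau)+L.$$
If $\tau=0$, the right side is at most $L$. Otherwise $w_{\tau-1}\le0$, so $w_\tau\le a+a'+L$, and the bound follows. ∎

**Property 2.** *There is an absolute constant $\kappa$ with the following property. If a level starts at $z$ and damps at every step, it is fresh at all times $t\ge\kappa(1+\|z\|_\infty/\theta)$.*

*Proof.* Let $w$ be the position divided by $\theta$. Each step adds $M\sigma$ to $w$. Consider any time interval. Write $\Delta$ for the increment over it, and $\Sigma^{(a)}$ for the sum of the signs $\sigma^{(a)}$ played in it. The rows of $M$ give
$$\begin{aligned}
\Delta w^{(3)}+3\Sigma^{(3)}&=-2\Sigma^{(2)},\\
\Delta w^{(2)}+\tfrac43\Sigma^{(2)}&=\Sigma^{(1)}-\tfrac23\Delta w^{(3)},\\
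\Delta w^{(1)}+\tfrac34\Sigma^{(1)}&=\tfrac34\Delta w^{(2)}+\tfrac12\Delta w^{(3)}.
\end{aligned}$$
We apply Property 1 to these identities in turn.

1. With $(a,a',L)=(3,2,0)$, we get $|w^{(3)}|\le5$ from some time on.
2. From that time, $(a,a',L)=(\frac43,1,7)$ is admissible for $w^{(2)}$. So $|w^{(2)}|\le17$ from some later time on.
3. From that later time, $(a,a',L)=(\frac34,0,31)$ is admissible for $w^{(1)}$. So eventually $|w^{(1)}|\le63$.

Each wait is at most $3\|w\|_\infty+1$, with $w$ evaluated at the beginning of that wait. Moreover, $\|w\|_\infty$ grows by at most 5 per step. The total wait is therefore at most $\kappa(1+\|z\|_\infty/\theta)$. After it, the position has norm at most $63\theta\le5$. ∎

Next we bound the change of $G_i$ in one step.

**Property 3.** *If levels $1,\dots,i$ all damp, then $G_i$ changes by at most $1/4$ in absolute value. In one step of an $i$-run, $G_i$ decreases by at most $1/4$.*

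*Proof.* A damping step moves each position by at most $5\theta$ in sup norm, and $\|v(x)\|_1\le2$ for every $x$. So $W_i$ changes by at most $10k\theta=0.1$, and $Z_i$ by at most $15k\theta^2$.

In a step of an $i$-run, the total score of the strategy $s$ just played changes by
$$\sum_{l\le i}\langle v(s_l),Mv(s_l)\rangle\ge-3k\theta^2.$$
Hence $W_i$ decreases by at most $3k\theta^2$. Each position moves by at most 5 in sup norm, so $Z_i$ increases by at most $15k\theta=0.15$. ∎

We can now prove the growth estimate. In the rest of this appendix, the constants in $\lesssim$ and $\asymp$ depend only on $k$.

**Property 4.** *There is a number $K\ge20$, depending only on $k$, with the following property. Suppose that*
$$F_1\ge K,\qquad F_i^{(i-1)/i}\ge KF_{i-1}\quad(2\le i\le k). \tag{3}$$
*Then every $i$-run that starts with levels $1,\dots,i$ fresh satisfies, for all $t\ge0$,*
$$G_i(t)\asymp F_i+t^{i/(i+1)},\qquad \sum_{l\le i}\|z_l(t)\|_\infty\lesssim F_i+t^{i/(i+1)}.$$

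*Proof.* We use induction on $i$ and enlarge $K$ finitely many times. Enlarging $K$ only strengthens (3), so it does not affect the constants already obtained. Write
$$u=u_i,\qquad F=F_i,\qquad G=G_{i-1},\qquad \beta=\frac{i-1}i.$$

Let $E\ge F$. By (3), $E\ge K$ and hence $E^\beta\le K^{-1/k}E$. If $i\ge2$, we also have $F_{i-1}\le E^\beta/K$. By induction, an $(i-1)$-run from fresh levels satisfies
$$0\le G(t)\lesssim E^\beta,\qquad \sum_{l<i}\|z_l(t)\|_\infty\lesssim E^\beta\qquad(t\le5E). \tag{4}$$
For $i=1$ this is trivial. By taking $K$ large, we can make each quantity bounded in (4) as small a fraction of $E$ as we wish.

**Step 1: order of play.** We use the table and Property 3.

- Each play of $\mathsf A$ increases $u(\mathsf A)+G-u(\mathsf C)$ by at least $3/4$. So a stretch of $\mathsf A$ can only be followed by $\mathsf B$.
- Each play of $\mathsf B$ increases $u(\mathsf B)-u(\mathsf A)-G$ by at least $3/4$. So a stretch of $\mathsf B$ can only be followed by $\mathsf C$.
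- Each play of $\mathsf C$ increases $u(\mathsf C)-u(\mathsf B)$ by 1. So a stretch of $\mathsf C$ can only be followed by $\mathsf A$.

At these three switches, let $o_1,o_2,o_3\ge0$ be the amounts by which the new maximizer in (2) exceeds the old one. The old one was maximal one step earlier. The table and Property 3 therefore give $o_1\le5/4$, $o_2\le1$ and $o_3\le5/4$.

**Step 2: one cycle.** Call a time a *start with amplitude $E$* if level $i$ plays $\mathsf A$ at that time, the lower levels are fresh, and
$$u(\mathsf A)=E\ge F,\qquad -3E\le u(\mathsf B)\le0.$$
Time 0 is a start, with amplitude within 5 of $2F$. Indeed, $u(\mathsf B)$ and $u(\mathsf C)$ are then within 10 of $-F$, and $G\ge0$. We now follow one cycle, measuring time from a start.

*The stretch of $\mathsf A$.* The lower levels perform an $(i-1)$-run from fresh positions. If $\mathsf A$ is still played at time $t$, then $-3E+t\le E+G(t)$. By (4), this fails at $t=\lfloor5E\rfloor$ when $K$ is large. So the stretch has length $T\le5E$. At its end, $u(\mathsf B)$ equals
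$$H:=E+G(T)+o_1\in[E,\ 3E/2].$$
The score $u(\mathsf B)$ began at or below 0 and rose by 1 per step. Hence $T\ge E$.

*The stretch of $\mathsf B$.* The score $u(\mathsf C)$ rises from $-E-H$ to $H+o_2$. This takes between $3E$ and $5E$ steps, and the lower levels damp throughout. By (4) and Property 2, they need only $\lesssim E^\beta$ steps to become fresh. For $K$ large, they are therefore fresh at the end of this stretch, and they stay fresh until the next stretch of $\mathsf A$ begins.

*The stretch of $\mathsf C$.* The score $u(\mathsf A)$ rises from $-2H-o_2$ to a value $E'$. Let $G'$ be the value of $G$ at the end of the stretch. It is nonnegative, because the lower levels are fresh. We have $E'+G'=H+o_2+o_3$, that is,
$$E'-E=G(T)-G'+o_1+o_2+o_3. \tag{5}$$
In particular $E'\le2E$, and the stretch lasts at most $6E$ steps.

**Step 3: gain per cycle.** We claim that
$$E'-E\asymp E^\beta. \tag{6}$$

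Suppose first that $i=1$. Then $G=0$, and $E'-E=o_1+o_2+o_3$ is an integer by the table. The number $o_1$ is a value of $u_1(\mathsf B)-u_1(\mathsf A)$, so it is irrational and hence positive. Therefore $1\le E'-E\le3$.

Now suppose that $i\ge2$. The induction hypothesis gives $G(T)\gtrsim T^\beta\ge E^\beta$. Applied at time 0 of a run, it also gives $G'\lesssim F_{i-1}\le E^\beta/K$. For $K$ large, (5) yields the lower bound in (6). The upper bound follows from (4) and (5).

At the end of the cycle, $E'\ge E$ and $u(\mathsf B)=-E'-H-o_2\in[-3E',0]$. So this time is a start with amplitude $E'$.

**Step 4: summing over cycles.** Let $t_q$ and $E_q$ be the successive starts and their amplitudes. Steps 2 and 3 give
$$E_q\le t_{q+1}-t_q\le16E_q,\qquad E_q\le E_{q+1}\le2E_q.$$
By the mean value theorem and (6),
$$E_{q+1}^{(i+1)/i}-E_q^{(i+1)/i}\asymp E_q^{1/i+\beta}=E_q\asymp t_{q+1}-t_q.$$
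Summing over $q$, and using $E_0\asymp F$ and $E_{q+1}\asymp E_q$, we obtain
$$E_q\asymp F+t^{i/(i+1)}\qquad(t_q\le t<t_{q+1}). \tag{7}$$

**Step 5: bounds within a cycle.** During a cycle of amplitude $E$, the maximum in (2) lies in $[E,2E]$. Each of $u(\mathsf A)$, $u(\mathsf B)$ and $u(\mathsf C)$ is at most $2E$. Since they sum to zero, each has absolute value at most $4E$.

We have $z_i^{(1)}=u(\mathsf A)-2F$ and $z_i^{(2)}=u(\mathsf B)+F$. The quantity $z_i^{(3)}-2z_i^{(1)}$ keeps its initial value, which is at most 15 in absolute value. Hence
$$\|z_i\|_1\le16E+7F+15\le24E.$$
Since $\theta\le1/100$, equation (2) gives $3E/4\le G_i\le2E$.

The lower levels are fresh at the start of the cycle, and move by at most 5 per step for at most $16E$ steps. Their norms are therefore $\lesssim E$. Together with (7), this completes the induction. ∎

## B Proof of the Lower Bounds

*Proof of Theorem 1.* Take $K$ from Property 4. Choose an integer $\Lambda\ge2K^{k+1}/\delta$, and an irrational number $f$ such that
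$$\tfrac12K^{-k}\le f\Lambda^{-k-1}\le K^{-k}.$$
Write $\mu_i$ for the component of a flow at the node of level $i$. The reward at the root is zero, and the factors $P(\Xi)$ cancel. Thus
$$J(\pi,\mu)=\sum_{i=1}^k\sum_x\mu^\pi_i(x)\,g(x,\mu_i).$$

**The setup action is never a best response.** For every distribution $\mu$, we have $g(\mathsf A,\mu)\ge-1$ and $g(\dagger,\mu)=-2$. Since $b(\mu)\ge-1$, we also have $g(\omega,\mu)\le-2$. So the setup action is strictly worse than playing $\mathsf A$ at every node. Every deterministic best response therefore induces an element of $\mathcal S_k$.

**The offsets satisfy (3).** Let $p_0\in[\delta,1]$ be the probability that $\pi^0$ takes the setup action. The probabilities of reaching $\omega$ telescope along each branch, so $\mu_i^{\pi^0}(\omega)=p_0\Lambda^{i-k-1}$. Define
$$F_i=f\,\mu^{\pi^0}_i(\omega)=\lambda\Lambda^i,\qquad\text{where }\lambda=p_0f\Lambda^{-k-1}.$$
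Then $\delta K^{-k}/2\le\lambda\le K^{-k}$. Hence $F_1\ge K$, and
$$F_i^{(i-1)/i}/F_{i-1}=\lambda^{-1/i}\ge K\qquad(2\le i\le k).$$

**Fictitious Play is a $k$-run.** Set $z_i(j)=(j+1)Mv(\bar\mu^j_i)$. Only $\pi^0$ puts mass on $\omega$. So for $x\in\{\mathsf A,\mathsf B,\mathsf C\}\cup\mathcal D$,
$$(j+1)\,g(x,\bar\mu_i^j)=\langle v(x),z_i(j)\rangle+F_i\,b(x)=u_i(x).$$
The strategy $s$ induced by $\pi^{j+1}$ therefore maximizes the total score over $\mathcal S_k$, and $z_i(j+1)=z_i(j)+Mv(s_i)$. The levels start fresh, because $\|v(\mu)\|_\infty\le1$ and each row of $M$ has $\ell_1$ norm at most 5.

**The irrationality assumption holds.** At $j=0$,
$$u_1(\mathsf A)-u_1(\mathsf B)=z_1^{(1)}(0)-z_1^{(2)}(0)+3p_0f\Lambda^{-k}.$$
If $\pi^0$ has rational probabilities, then $z_1(0)$ and $p_0>0$ are rational, so this number is irrational.

In general, the same number is a polynomial in the probabilities of $\pi^0$. It is irrational at the uniform policy and equals $-1$ at a policy that plays $\mathsf A$ everywhere, so it is not constant. It therefore takes rational values only on a null set, which we exclude.

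**Exploitability.** For every distribution $\mu$,
$$\sum_x\mu(x)g(x,\mu)=-3\big(v(\mu)^{(3)}\big)^2-(f+2)\mu(\omega)-2\mu(\dagger).$$
Hence
$$(j+1)\,\phi(\bar\pi^j)=W_k(j)+\sum_{i=1}^k\Big[3(j+1)\big(v(\bar\mu^j_i)^{(3)}\big)^2+(f+2)\,\mu_i^{\pi^0}(\omega)+2\,\mu_i^{\pi^0}(\dagger)\Big].$$
By Property 4, $W_k(j)=G_k(j)+Z_k(j)=\Theta(j^{k/(k+1)})$.

The bracketed terms are nonnegative. Since $\det M=-3$, we can write $v(\bar\mu^j_i)=M^{-1}z_i(j)/(j+1)$, which is $O(j^{-1/(k+1)})$ by Property 4. So these terms are $O(j^{(k-1)/(k+1)})$. Dividing by $j+1$ proves the theorem. ∎

*Proof of Corollary 1.* The first inequality is Theorem 2. For the second, let $n=\lfloor S/15\rfloor$. At the first transition, give each player a private uniform type $\tau\in\{1,\dots,n\}$, which she keeps as part of her state. This uses $15n\le S$ states.

The pairs $(\tau,\Xi)$, with $\Xi$ nonempty, are the non-root nodes of a larger tree. There are $nk$ of them. Use the dynamics and parameters of the ladder on this larger tree, and give the state $(x,\tau)$ the reward
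$$\frac n{P(\Xi)}\,g\big(x,\ n\mu(\cdot,\tau)\big).$$
The game is monotone, because (1) holds for arbitrary vectors.

Under every policy, each type has mass $1/n$. So $n\mu_\Xi(\cdot,\tau)$ is the state distribution at the node $(\tau,\Xi)$. Policies, returns and Fictitious Play then coincide with those of the ladder on the larger tree. Theorem 1 gives the exponent $1/(nk+1)$. ∎

*Proof of Corollary 2.* (a) Here $k=N$ and $P(\Xi)=1$, and every transition into $\omega$ has probability $1/\Lambda$. The only dependence on time is the ban on $\mathsf A^\circ$ at the last step. On a path, lifting this ban merely duplicates the strategy $(\mathsf A,\dots,\mathsf A)$. So the proof of Theorem 1 applies unchanged.

(b) Here $k=2^{N+1}-2$ and $P(\Xi_n)=2^{-n}$. The available lists depend only on the state and the time. The subtree rooted at a child of $\Xi_n$ has $2^{N-n}-1$ nodes. The two children of $\Xi_n$ therefore have levels $\ell(\Xi_n)-1$ and $\ell(\Xi_n)-2^{N-n}$. So the probability of moving to $\omega$ depends only on $n$ and the current coin. ∎

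## C Proof of the Upper Bound

*Proof of Theorem 2.* Associate with each policy the vector
$$x^\pi=\Big((\mu^\pi_\Xi)_{\Xi\ne\text{root}},\ \ \sum_\Xi P(\Xi)\sum_{x,a}\mu^\pi_\Xi(x)\,\pi_\Xi(a|x)\,\tilde r_\Xi(x,a)\Big).$$
These vectors form a convex set of dimension at most $(S-1)k+1\le Sk$. Let $V$ be the finite subset given by the deterministic policies.

Up to a constant that comes from the root, $J(\pi',\mu^\pi)=\langle R(x^\pi),x^{\pi'}\rangle$, where
$$R(x^\pi)=\Big(\big(P(\Xi)\,\bar r_\Xi(\cdot,\mu^\pi_\Xi)\big)_{\Xi\ne\text{root}},\ 1\Big).$$
The map $R$ is affine and satisfies $\langle R(x)-R(x'),x-x'\rangle\le0$. Hence $Q(x)=\langle R(x),x\rangle$ is concave.

Set
$$y_j=(j+1)R(x^{\bar\pi^j}),\qquad s_j=x^{\pi^{j+1}},\qquad h(y)=\max_{s\in V}\langle y,s\rangle.$$
Then $y_{j+1}=y_j+R(s_j)$ and $h(y_j)=\langle y_j,s_j\rangle$.

For an interval $I=[a,b)$ of iterations, let $\bar s_I$ be the average of the plays $s_j$ with $j\in I$. Define
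$$e(I)=h(y_b)-h(y_a)-|I|\,Q(\bar s_I).$$
By concavity of $Q$, the function $e$ is subadditive over adjacent intervals, and
$$(j+1)\,\phi(\bar\pi^j)=h(y_j)-(j+1)Q(x^{\bar\pi^j})\le\phi(\pi^0)+e([0,j)). \tag{8}$$
Since $y_b-y_a=|I|R(\bar s_I)$ and $h(y_a)\ge\langle y_a,\bar s_I\rangle$, we also have
$$e(I)\le h(y_b)-\langle y_b,\bar s_I\rangle. \tag{9}$$
Let $L$ be the maximum of $|\langle R(s),s'-s''\rangle|$ over $s,s',s''\in V$. Each $s_j$ is optimal at time $j$, so
$$0\le h(y_b)-\langle y_b,s_j\rangle\le L(b-j)\qquad(j\le b). \tag{10}$$

We prove the following by induction on $d$: *if the plays in $I$ span an affine space of dimension at most $d$, then $e(I)\le K_d|I|^{d/(d+1)}$, where $K_d$ depends only on the game.*

For $d=0$, we have $\bar s_I=s_{b-1}$. So (9) and (10) give $e(I)\le L$.

Let $d\ge1$. Cut $I$ into consecutive windows of length $w=\lceil|I|^{d/(d+1)}\rceil$, of which the last may be shorter. Call a window *full* if its plays have the same affine span as those of $I$.

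Suppose that some window is full, and let $b'$ be the end of the last full window. Every play in $I$ is an affine combination of plays in that window. Since $V$ is finite, the coefficients can be chosen with $\ell_1$ norm at most a constant $\Gamma$. By (10), every play $s$ in $I$ satisfies $h(y_{b'})-\langle y_{b'},s\rangle\le\Gamma Lw$. Then (9) gives $e([a,b'))\le\Gamma Lw$. If no window is full, take $b'=a$ and omit this term.

There are at most $2|I|/w$ windows after $b'$, and the plays in each of them span dimension at most $d-1$. Subadditivity and the induction hypothesis give
$$e(I)\le\Gamma Lw+2K_{d-1}|I|\,w^{-1/d}\le(2\Gamma L+2K_{d-1})\,|I|^{d/(d+1)}.$$
This completes the induction. Taking $d=Sk$ and $I=[0,j)$ in (8) yields $\phi(\bar\pi^j)=O(j^{-1/(Sk+1)})$. ∎
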